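# The Worst-Case Complexity of an Optimally Weighted MM Algorithm for Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent majorize-minimize (MM) algorithm for the sphered group lasso was designed to cope with poorly conditioned features. At every iteration it distributes a unit of weight among the groups so as to obtain the best upper bound on the objective. This article determines how its iteration count depends on the condition number $\kappa$ of the Gram matrix, when the algorithm starts from zero and solves its linear systems exactly. With $J$ groups and a design of full column rank, the count is at most $J\kappa$ times a logarithmic factor. We prove that the exponent of $\kappa$ cannot be lowered, even at a fixed accuracy. For every $\eta>0$ there are problems with polylogarithmically many groups on which the objective stays more than 2% above its minimum for $\kappa^{1-\eta}$ iterations. A variant needs a number of iterations exponential in $J$, with $\log\kappa=O(J\log J)$. The examples exist for every common group size, including the lasso. The optimal weights cause the delay: on the same problems, uniform weights come within 0.1% of the minimum in $O(\log\kappa)$ iterations.

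Keywords: group selection, iteration complexity, lower bound, majorization-minimization (MM)

## 1 Introduction

The group lasso (Yuan and Lin, 2006) selects whole blocks of predictors in a linear regression. In its sphered form (Simon and Tibshirani, 2012), we are given a response $y\in\mathbb R^n$ and a design $Z=[Z_1,\dots,Z_J]$ with $Z_j^\top Z_j=I_{p_j}$, and we minimize

$$f(\theta)=\frac1{2n}\|y-Z\theta\|^2+\lambda\sum_{j=1}^J\sqrt{p_j}\,\|\theta_j\|. \tag{1}$$

Block coordinate descent can be slow on (1) when $Z$ is poorly conditioned. The article *A Fast MM Algorithm for Group Lasso*, cited below as FMM, proposes an alternative. It assigns one auxiliary variable to each group and adapts the variance component majorization of Zhou et al. (2019). The new ingredient is a vector of weights, optimized at every iteration, through which groups enter and leave the model. FMM proves convergence when the solution is unique, without a rate. Its experiments show large gains on correlated designs, and it argues that the optimized weights are preferable to uniform ones.

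We ask how far the convergence theorem can be strengthened. An activated coefficient can grow geometrically under this algorithm. One might therefore hope that a fixed relative accuracy costs only a polynomial in $J$ and $\log\kappa$, where $\kappa$ is the condition number of $Z^\top Z$. We show that the true worst-case dependence on $\kappa$ is linear, up to factors $\kappa^{o(1)}$ and polynomial factors in $J$. The same examples separate the optimal weights from uniform weights by an exponential factor.

The closest earlier results concern iteratively reweighted least squares (IRLS), which is the algorithm of FMM with all weights set to zero. Beck (2015) gives sublinear rates for smoothed IRLS, and Kümmerle et al. (2021) give a global linear rate under a null space property. Straszak and Vishnoi (2016) show that unsmoothed IRLS can fail from particular starting points, and they analyze a damped version. Aravkin et al. (2019) exhibit failures of one smoothing schedule. Those examples do not apply to the algorithm of FMM, which converges on all our problems. Other reweighting schemes solve related problems to fixed accuracy with roughly $J^{1/3}$ linear solves (Chin et al., 2013; Ene and Vladu, 2019). I know of no earlier superpolynomial lower bound for the algorithm of FMM.

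Our upper bounds adapt the usual analysis of greedy coordinate descent (Nutini et al., 2015; Karimireddy et al., 2019). The lower bound is the main contribution. It borrows from Klee and Minty (1972) the idea that each large move makes a smaller subsystem repeat its work. Related constructions are known for the lasso path (Mairal and Yu, 2012), Wolfe's method (De Loera et al., 2020) and steepest ascent (Cohen et al., 2020). Two further problems arise here. The MM algorithm moves all activated coefficients at once, so it must be forced to imitate a pivoting method. Also, the condition number must remain almost as small as the number of pivots.

Section 2 reviews the algorithm. Section 3 states the bounds, and Section 4 describes the construction. Section 5 concludes. All remaining proofs are in the supplementary sections.

## 2 The Auxiliary MM Algorithm

Put $\alpha_j=n\lambda\sqrt{p_j}$ and $F=2nf$. For $\gamma\in\mathbb R_+^J$, define

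$$r=\Big(I+\sum_j\gamma_jZ_jZ_j^\top\Big)^{-1}y,\qquad u_j=Z_j^\top r,\qquad \tau_j=\|u_j\|,\qquad \theta_j=\gamma_ju_j .$$

Then $r=y-Z\theta$. The auxiliary objective of FMM is $g(\gamma)=y^\top r+\sum_j\alpha_j^2\gamma_j$. Its minimum $g^*$ equals $\min F$, and

$$g(\gamma)=\min_{\vartheta}\Big\{\|y-Z\vartheta\|^2+\sum_j\Big(\frac{\|\vartheta_j\|^2}{\gamma_j}+\alpha_j^2\gamma_j\Big)\Big\}=F(\theta)+A, \tag{2}$$

where $A=\sum_j\gamma_j(\tau_j-\alpha_j)^2$, and $\vartheta_j=0$ when $\gamma_j=0$.

Given a probability vector $w$, one iteration replaces $\gamma$ by

$$\gamma_j^+=\big[(\gamma_j+w_j)\tau_j/\alpha_j-w_j\big]_+ . \tag{3}$$

Let $\bar w_j=\gamma_j\tau_j/(\alpha_j-\tau_j)$ if $\tau_j<\alpha_j$, and $\bar w_j=\infty$ otherwise. Note that $\gamma_j^+=0$ whenever $w_j\ge\bar w_j$. The majorization in FMM (Section 3.2 and supplementary Section G) gives

$$g(\gamma^+)\le\|r\|^2+\sum_j\pi_j(w_j),\qquad 
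\pi_j(w)=\begin{cases}2\gamma_j\alpha_j\tau_j-w(\tau_j-\alpha_j)^2,& w\le\bar w_j,\\ (\gamma_j\tau_j)^2/w+2\gamma_j\tau_j^2,& w>\bar w_j.\end{cases} \tag{4}$$

Each $\pi_j$ is convex and nonincreasing, and $\|r\|^2+\sum_j\pi_j(0)=g(\gamma)-A$. The bound also holds when $\sum_jw_j<1$, because the unused weight can be assigned to the identity matrix in the majorization.

*Optimal weights* are any probability vector minimizing the right side of (4). *Uniform weights* are $w_j=1/J$. Throughout, $\gamma^{(0)}=0$ and $r$ is computed exactly, as in the convergence theorem of FMM. We write $\theta^{(t)}$ for the coefficients belonging to $\gamma^{(t)}$. An iteration *activates* group $j$ if $\gamma_j=0<\gamma_j^+$.

**Lemma 2.1 (Priority).** *Suppose the weights are optimal.*

1. *If group $j$ is activated, then every group $i$ with $|\tau_i-\alpha_i|>\tau_j-\alpha_j$ satisfies $\tau_i<\alpha_i$ and $\gamma_i^+=0$.*
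2. *If $\tau_j-\alpha_j>|\tau_i-\alpha_i|$ for all $i\ne j$, then $w_j=1$.*

*Proof.* Activation requires $w_j>0$ and $\tau_j>\alpha_j$. If $w_i<\bar w_i$ in the first claim, moving a little weight from $j$ to $i$ lowers (4). Hence $w_i\ge\bar w_i$, which gives both conclusions. In the second claim, $\pi_j$ is linear and steeper than every other $\pi_i$. □

## 3 Iteration Complexity

Assume $y\neq0$. For $0<\epsilon\le1$, let $T(\epsilon)$ be the first $t$ with $f(\theta^{(t)})\le(1+\epsilon)\min f$. Besides $\kappa$, we use the parameters

$$R=g^*/\min_j\alpha_j^2,\qquad L_0=\log\big(g(0)/g^*\big).$$

The parameter $R$ remains finite when $Z$ is rank deficient.

**Theorem 3.1 (Upper Bounds).** *With optimal weights,*

$$T(\epsilon)\le 64L_0+(16R+64)/\epsilon+2 .$$

*If $Z$ has full column rank, then also*

$$T(\epsilon)\le 3J\kappa\,\big(L_0+\log(1/\epsilon)\big)+1 .$$

The proof is in supplementary Section A. Our main result, proved in supplementary Section E, shows that neither linear dependence can be improved by a power.

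**Theorem 3.2 (Lower Bound).** *There is an absolute constant $k_0$ with the following property. For all integers $k\ge k_0$ and $d\ge1$ and every odd $m\ge3$, there is a problem (1) with $J=4km+2$ groups of size $d$ and a design of full column rank such that*

$$m^k\le\kappa,\qquad \max(\kappa,R)\le m^k\,e^{O(k\log k+\log^2m)},\qquad L_0=O(\log\kappa),$$

*and the following statements hold.*

1. *With optimal weights and any $t\le m^k$, every vector $\vartheta$ supported on $\{j:\gamma_j^{(t)}>0\}$ has $f(\vartheta)>1.02\min f$. In particular, $T(0.02)>m^k$.*
2. *With uniform weights, $T(0.001)=O(\log\kappa)$.*

*All implied constants are absolute.*

The first statement shows that refitting on the activated groups does not help. The second shows that the weights which are best for one step can be exponentially worse over a whole run.

**Corollary 3.1 (Sharp Exponent).** *Use optimal weights, and fix any common group size.*

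1. *For each $0<\eta<1$, there are problems with $\kappa\to\infty$, $J\le(\log\kappa)^{O(1/\eta)}$ and $L_0=O(\log\kappa)$ for which $T(0.02)\ge\max(\kappa,R)^{1-\eta}$.*
2. *There are problems with $J\to\infty$ and $\log\kappa=O(J\log J)$ for which $T(0.02)\ge3^{(J-2)/12}$.*

*Consequently, no bound $T(0.02)\le C\,(J+L_0)^C\max(\kappa,R)^{1-\eta}$ holds for any constants $C$ and $\eta>0$.*

*Proof.* For the first claim, let $m$ be the least odd integer above $k^q$, where $q$ is a large multiple of $1/\eta$, and let $k\to\infty$. For the second, take $m=3$. The last assertion follows from the first claim with $\eta/2$ in place of $\eta$. □

## 4 Worst-Case Construction

We construct a lasso problem with $\alpha_j=1$, so that $\tau_j=|u_j|$. It has two orthogonal blocks. A *target block* of two predictors carries almost all of the optimal objective value, and both of its predictors start with $\tau_j=6/5$. A *main block* contributes very little to that value. However, it keeps presenting larger violations of the optimality conditions, so the target predictors are not activated.

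### 4.1 A Long Sequence of Flips

Set

$$N=km,\qquad \delta=\frac1{100k},\qquad \mu_s=1+10\delta(k-s)\in[1,1.1].$$

A *switch* is a pair $a=(s,i)$, with level $s\in\{1,\dots,k\}$ and index $i\in\{1,\dots,m\}$. Given $x\in\mathbb R^N$, put $\sigma_a=2x_a-1$. For $1\le s\le k$, define

$$\phi_s=\sum_i(-1)^{i-1}\sigma_{s,i},\qquad \rho_s=\mu_s\Big(\phi_{s+1}-\frac\delta m\sum_i\sigma_{s,i}\Big),$$

with the conventions $\phi_{k+1}=1$ and $\rho_0=0$. The *force* on a switch is the affine function

$$c_{s,i}(x)=\frac14\Big[\rho_s-(-1)^{i-1}\delta\rho_{s-1}+\frac\delta m(m+1-2i)\Big]. \tag{5}$$

Every coefficient $\partial c_a/\partial x_b$ has absolute value at most $0.6$.

A vertex of $[0,1]^N$ is *ordered* if each level has the form $(1,\dots,1,0,\dots,0)$. At such a vertex, $\phi_s=1$ if level $s$ has an odd number of ones, and $\phi_s=-1$ otherwise. Switch $(s,i)$ is *satisfied* if $\sigma_{s,i}=\phi_{s+1}$.

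**Lemma 4.1 (Flip Sequence).** *Start at $x=0$ and repeatedly flip the unsatisfied switch with the largest $|c_a|$.*

1. *Every visited vertex is ordered. The chosen switch lies in the lowest level containing an unsatisfied switch. Its value of $|c_a|$ exceeds that of every other unsatisfied switch by at least $1/(200N)$.*
2. *Along every traversed edge,*
$$|4c_{s,i}-\mu_s\phi_{s+1}|\le4\delta\qquad\text{and}\qquad|c_{s,i}|\le0.28. \tag{6}$$
3. *At least $m^k$ flips occur.*

The proof is in supplementary Section B.

### 4.2 Embedding the Switches in a Regression

Define the scales

$$K=N^3,\qquad W=10(2K)^{12\log K},\qquad \Lambda=m/\delta^2,\qquad S_s=K^4W\Lambda^{s-1},\qquad H=K^6S_k .$$

For $a=(s,i)$, write $S_a=S_s$. We take $k_0$ large enough that $m\Lambda\le K$ and that all comparisons of orders of magnitude below are valid.

Switch $a$ has two *switch predictors*, $a+$ and $a-$. Each switch predictor $j$ has a *guard* $j'$. Put $x_a=\theta_{a+}/S_a$ and $a^*=(k-1,1)$. For $a=(s,i)$, let

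$$e_a=S_a+i-\sum_{j\in\{a+,a-\}}(\beta_j\theta_j+\beta_{j'}\theta_{j'})+\mathbf 1_{\{a=a^*\}}\sum_{l=1}^m\frac{\theta_{(k,l)+}}{S_{k-1}},$$

where the constants $\beta$ are fixed below. Also let

$$V(x)=\sum_{s=1}^k\frac{mS_s\rho_s^2}{16\delta\mu_s}-\sum_{s,i}\frac{\delta S_s}{4m}(m+1-2i)x_{s,i}.$$

The choice $S_s/S_{s-1}=m/\delta^2$ gives $-\partial V/\partial\theta_{a+}=c_a(x)$. The main block is specified by the convex quadratic

$$\Psi(\theta)=\frac12\sum_ae_a^2+V(x)+\sum_a\frac{\theta_{a+}^2}{2K^2S_a}+\sum_a\sum_{j\in\{a+,a-\}}\Big[\frac1{2W}\Big(\theta_{j'}-\frac{KW\theta_j}{S_a}\Big)^2-\theta_j\Big]. \tag{7}$$

Choose the positive constants $\beta$ so that its Hessian $Q$ has unit diagonal. Adding up the other diagonal contributions gives

$$\beta_{j'}^2=1-\frac1W,\qquad \beta_{a-}^2=1-\frac{K^2W}{S_a^2},\qquad 1-\frac1{S_a}\le\beta_{a+}^2\le\beta_{a-}^2 .$$

For a switch predictor $j$ of $a$, put $d_j=\theta_{j'}/W-K\theta_j/S_a$. The components of $u=-\nabla\Psi$ are

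$$\begin{aligned}
u_{a-}&=1+\beta_{a-}e_a+\frac{KW}{S_a}d_{a-},\\
u_{a+}&=1+\beta_{a+}e_a+c_a(x)+\frac{KW}{S_a}d_{a+}-\frac{x_a}{K^2}-\mathbf 1_{\{s=k\}}\frac{e_{a^*}}{S_{k-1}},\\
u_{j'}&=\beta_{j'}e_a-d_j .
\end{aligned} \tag{8}$$

The target block has a $2\times2$ Gram matrix with diagonal entries $1$ and off-diagonal entries $-(1-1/H)$. At $\theta=0$, both of its components of $u$ equal $6/5$.

Supplementary Section E shows that $Q$ is positive definite. Let $Z$ be the symmetric square root of the full block diagonal Gram matrix, and let $y=Z^{-1}u(0)$, where $u(0)$ is the vector $u$ at $\theta=0$. Then $Z$ has unit columns, and $Z^\top(y-Z\theta)$ is exactly the vector $u$ just described.

### 4.3 The Trajectory of the Algorithm

The term $e_a^2$ holds $\theta_{a+}+\theta_{a-}$ near $S_a$. A flip therefore transfers mass from one switch predictor to the other. Halfway through the transfer, both violations are smaller than at the start, so another switch could receive the weight. The guard prevents this. It develops a large violation as soon as the transfer becomes noticeable, and it takes longer to reach equilibrium than the transfer does.

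**Proposition 4.1 (Simulation).** *With optimal weights, the first $N$ iterations activate the predictors $a-$. Subsequent activations of switch predictors occur one at a time and follow Lemma 4.1, until the last flip has begun. Neither target predictor is activated before then.*

Supplementary Section C analyzes a single linear solve, and supplementary Section D proves the proposition.

## 5 Conclusions

With exact solves and a zero start, the optimally weighted MM algorithm has worst-case iteration count essentially linear in the condition number. This holds even at 2% accuracy and with polylogarithmically many groups. Its convergence theorem therefore cannot be supplemented by a general bound polynomial in $J$, $\log\kappa$ and $L_0$.

The examples are deliberately ill conditioned, and their $\lambda$ is far below the value at which the first group enters. They do not contradict the experiments in FMM, and they do not address warm starts on a fine grid of penalties. We also make no general claim for uniform weights, which are shown to be fast only on these problems.

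## References

*A Fast MM Algorithm for Group Lasso* (FMM). Manuscript with supplementary materials.

Aravkin, A. Y., Burke, J. V., and He, D. (2019). IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095.

Beck, A. (2015). On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM Journal on Optimization*, 25:185–209.

Chin, H. H., Mądry, A., Miller, G. L., and Peng, R. (2013). Runtime guarantees for regression problems. In *Innovations in Theoretical Computer Science*.

Cohen, D. A., Cooper, M. C., Kaznatcheev, A., and Wallace, M. (2020). Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters*, 48:217–224.

De Loera, J. A., Haddock, J., and Rademacher, L. (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49:138–169.

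Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *Artificial Intelligence and Statistics*.

Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, pages 159–175.

Kümmerle, C., Mayrink Verdun, C., and Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *Advances in Neural Information Processing Systems*.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. In *International Conference on Machine Learning*.

Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *International Conference on Machine Learning*.

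Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. *Statistica Sinica*, 22:983–1001.

Straszak, D. and Vishnoi, N. K. (2016). IRLS and slime mold: Equivalence and convergence. arXiv:1601.02712.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68:49–67.

Zhou, H., Hu, L., Zhou, J., and Lange, K. (2019). MM algorithms for variance components models. *Journal of Computational and Graphical Statistics*, 28:350–361.

# Supplementary Materials

## A Proof of the Upper Bounds

*Proof of Theorem 3.1.* Put $E=\max_j\{\pi_j(0)-\pi_j(1)\}$. Assigning all the weight to one group is feasible, so (4) gives

$$D:=g(\gamma)-g(\gamma^+)\ge A+E .$$

Let $\hat\theta$ minimize $F$. Put $\Delta=\hat\theta-\theta$ and $b_j=(\tau_j-\alpha_j)(\|\hat\theta_j\|-\|\theta_j\|)$. Expand the square in $F$, and use $u_j^\top\theta_j=\tau_j\|\theta_j\|$ and $u_j^\top\hat\theta_j\le\tau_j\|\hat\theta_j\|$. Together with (2), this yields

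$$g(\gamma)-g^*\le A+2\sum_jb_j-\|Z\Delta\|^2 . \tag{A.1}$$

*The bound in $\kappa$.* If $\bar w_j\ge1$, then $(\tau_j-\alpha_j)^2\le E$, so $b_j\le\sqrt E\,\|\Delta_j\|$. Otherwise,

$$b_j\le(\alpha_j-\tau_j)\gamma_j\tau_j=\pi_j(0)-\pi_j(\bar w_j)\le E .$$

Sphering implies $\lambda_{\max}(Z^\top Z)\ge1$, so $\|Z\Delta\|^2\ge\|\Delta\|^2/\kappa$. Hence

$$g(\gamma)-g^*\le A+2JE+2\sqrt{JE}\,\|\Delta\|-\|\Delta\|^2/\kappa\le3J\kappa D .$$

The gap thus contracts by the factor $1-1/(3J\kappa)$ at each iteration. Since $F(\theta)\le g(\gamma)$, the second bound of the theorem follows.

*The bound in $R$.* The terms with $\tau_j\ge\alpha_j$ contribute at most

$$\sqrt E\sum_j\|\hat\theta_j\|\le\tfrac12\sqrt{ERg^*}$$

to $\sum_jb_j$. By Cauchy-Schwarz and $\sum_j\gamma_j\tau_j^2\le g(\gamma)$, the others contribute at most $\sqrt{Ag(\gamma)}$. Therefore

$$g(\gamma)-g^*\le D+\sqrt D\,\big(\sqrt{Rg^*}+2\sqrt{g(\gamma)}\big).$$

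One of the two terms on the right is at least half of the left side. For $\epsilon_t=g(\gamma^{(t)})/g^*-1$, either case gives

$$\epsilon_{t+1}\le\epsilon_t-\frac{\epsilon_t^2}{8R+32+32\epsilon_t}.$$

While $\epsilon_t\ge R/4+1$, the gap contracts by the factor $63/64$. This stage lasts at most $64L_0+1$ iterations. Afterwards $1/\epsilon_t$ increases by at least $1/(16R+64)$ per iteration. □

## B Proof of the Flip Sequence Lemma

*Proof of Lemma 4.1.* On an edge between ordered vertices, $|\phi_s|\le1$ for every $s$. By (5),

$$|4c_{s,i}-\mu_s\phi_{s+1}|\le1.1\delta+1.1\delta(1+\delta)+\delta\le4\delta,$$

which gives (6).

Consider an ordered vertex. Since $\mu_{s-1}-\mu_s=10\delta$, the value of $|c_a|$ at any level exceeds its value at any higher level by at least $\delta/2$. The chosen switch therefore lies in the lowest level $s$ having an unsatisfied switch.

Suppose this level has $\ell$ ones. If $s>1$, then $\rho_{s-1}$ has the sign of $\phi_s=(-1)^{\ell+1}$. There are two cases.

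- If $\phi_{s+1}=1$, the unsatisfied indices are $i>\ell$, and their forces are positive. Both terms of (5) that depend on $i$ are maximized at $i=\ell+1$.
- If $\phi_{s+1}=-1$, the unsatisfied indices are $i\le\ell$, and their forces are negative. Both terms are minimized at $i=\ell$.

In either case the last term of (5) supplies a margin of $\delta/(2m)=1/(200N)$, and the next vertex is ordered.

Now suppose that level $s$ is entirely unsatisfied and that all lower levels are satisfied. Let $n_s$ count the flips needed to satisfy levels $1,\dots,s$. Each of the $m$ flips at level $s$ reverses $\phi_s$, which makes level $s-1$ entirely unsatisfied. Thus $n_s=m(1+n_{s-1})$, with $n_0=0$. At $x=0$, level $k$ is entirely unsatisfied and the other levels are satisfied. The total is $n_k\ge m^k$. □

## C Analysis of One Linear Solve

At a vertex $\xi$, the *spare* predictor of switch $a$ is $a+$ if $\xi_a=0$, and $a-$ if $\xi_a=1$. Consider a vertex or an edge of the path in Lemma 4.1. A state $\gamma$ is *admissible* for it if two conditions hold:

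- $|\gamma_{a+}+\gamma_{a-}-S_a|\le K^2W$ for every switch $a$;
- the spare predictor of every switch $a$, except the one that moves along the edge, has $\gamma_j\le2S_a/K$.

No condition is placed on the guards. Write $z_a=\gamma_{a+}/(\gamma_{a+}+\gamma_{a-})$.

**Lemma C.1.** *In an admissible state,*

$$\begin{aligned}u_{a+}&=1+(1-z_a)c_a(x)+O(K^{-2}),\\ u_{a-}&=1-z_ac_a(x)+O(K^{-2}),\\ x_a&=z_a+z_a(1-z_a)c_a(x)+O(K^{-2}).\end{aligned} \tag{C.1}$$

*Every coordinate of $x$ is within $O(1/K)$ of the corresponding coordinate of a point on the vertex or edge. Moreover, $|c_a(x)|\le0.29$ and $|e_a|\le0.3$. For any weights, the next state again satisfies the first admissibility condition.*

*Proof.* Let $M=\max_a\max(|e_a|,|c_a(x)|)$. We write $\mathcal E$ for any quantity of size $O(K^{-2}(1+M))$.

Substituting $\theta_{j'}=\gamma_{j'}u_{j'}$ in (8) gives the exact formula

$$u_{j'}=\frac{\beta_{j'}e_a+K\theta_j/S_a}{1+\gamma_{j'}/W}. \tag{C.2}$$

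Since $|\theta_j|\le2S_a|u_j|$, it follows that

$$|\theta_{j'}|\le W(M+2K|u_j|),\qquad |d_j|\le M+4K|u_j| .$$

We have $KW/S_a\le K^{-3}$. Equation (8) therefore first gives $|u_j|=O(1+M)$ for all switch predictors, and then

$$u_{a+}=1+e_a+c_a+\mathcal E,\qquad u_{a-}=1+e_a+\mathcal E . \tag{C.3}$$

Next use $1-\beta_j\le1/S_a$ and $m\Lambda\le K$ in the definition of $e_a$ to obtain

$$e_a=S_a-\theta_{a+}-\theta_{a-}+O\big(KW(1+M)\big). \tag{C.4}$$

Divide by $S_a$ and substitute $\theta_j=\gamma_ju_j$. Admissibility gives $(\gamma_{a+}+\gamma_{a-})/S_a=1+O(K^{-2})$, so $e_a=-z_ac_a+\mathcal E$. With (C.3), this proves (C.1) with errors $\mathcal E$.

It remains to bound $M$. For the moving switch, $z_a(1-z_a)\le1/4$. For every other switch, $z_a$ is within $3/K$ of its vertex value. By (6) and the bound $0.6$ on the coefficients of the forces,

$$M\le0.28+0.15M+O\big((1+M)N/K\big).$$

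Thus $M\le0.35$, and $\mathcal E=O(K^{-2})$. Since $z+z(1-z)c\in[0,1]$ for $z\in[0,1]$ and $|c|\le1$, the claim about the location of $x$ follows. Applying (6) again gives the sharper bounds on $c_a$ and $e_a$.

Finally, every switch predictor has $0.7\le u_j\le1.3$. By (3), $|\gamma_j^+-\theta_j|\le1$. Equation (C.4) then gives $\gamma_{a+}^++\gamma_{a-}^+=S_a+O(KW)$. □

We record one consequence. Suppose that all $z_a$ are within $3/K$ of a vertex $\xi$ of the path. Then the spare predictor $j$ of any switch $a$ satisfies

$$u_j-1=\pm|c_a(\xi)|+O(N^{-2}), \tag{C.5}$$

with the plus sign if $a$ is unsatisfied and the minus sign otherwise. This error is smaller than half the margin in Lemma 4.1 when $k_0$ is large.

## D Proof of the Simulation

*Proof of Proposition 4.1.* We treat the first $N$ iterations and then argue by induction over the flips.

**Loading.** The predictors $a-$ are orthonormal. Call $a=(s,i)$ *loaded* if $\gamma_{a-}=\beta_{a-}(S_a+i)$. Suppose some switches are loaded and all other entries of $\gamma$ vanish. Then $x=0$.

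For a loaded switch, $u_{a-}=1$ exactly, and its other three predictors have $\tau_j\le2K$. For an unloaded switch, $e_a=S_a+i$, so

$$u_{a-}=1+\beta_{a-}(S_a+i).$$

This exceeds the value of $\tau$ at either of its guards. It also exceeds $\tau_{a+}$ in both of the following cases:

- If $s<k$, then $c_a(0)<0$.
- If $s=k$ and $a^*$ is unloaded, the last term for $u_{a+}$ in (8) is below $-1$, while $c_a(0)\le0.28$.

By induction, the unique largest violation belongs to $a-$ for the unloaded switch with the largest $S_a+i$. In particular, level $k$ is loaded before $a^*$. By Lemma 2.1, this predictor receives weight one, and (3) loads its switch exactly. After $N$ iterations, the state is admissible for the vertex $0$, and every spare predictor has $\gamma_j=0$.

**Phases.** Call a switch predictor or target predictor *dormant* if its $\gamma_j$ is zero. A *phase* runs up to and including the next iteration that activates a dormant predictor. If a phase never ends, the targets are never activated and there is nothing more to prove.

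We show that each phase after the initial one starts as follows. There is a vertex $\xi$ of the path, whose next flip is at a switch $a$ of level $s$. Let $j$ be the spare predictor of $a$, and let $\bar\jmath$ be its partner. Then:

- **(I1)** The state is admissible for this edge.
- **(I2)** We have $0<\gamma_j\le1$ and $\gamma_{j'}=0$.
- **(I3)** Every other spare predictor with positive $\gamma$ belongs to a satisfied switch of level at least $s$.

Assume these conditions. Along the edge, $\phi_s$ is the only one of the $\phi$'s that changes. By (6), the forces at levels $s$ and above keep their signs. The predictors described in (I3) therefore have $\tau<1$, so their $\gamma$'s do not increase. The remaining spare predictors, apart from $j$, stay dormant. With Lemma C.1, this shows that admissibility persists throughout the phase.

Let $z=\gamma_j/(\gamma_j+\gamma_{\bar\jmath})$. Equations (6) and (C.1) give

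$$u_j=1+(1-z)c+O(K^{-2}),\qquad u_{\bar\jmath}=1-zc+O(K^{-2}),\qquad 0.24\le c\le0.29, \tag{D.1}$$

where $c=|c_a(x)|$. While $z\le1-1/K$, we have $u_j>1$. Thus

$$\gamma_j^+\ge\gamma_ju_j,\qquad \gamma_{\bar\jmath}^+\le\gamma_{\bar\jmath}u_{\bar\jmath}+1,\qquad \gamma_{\bar\jmath}\ge S_a/(2K).$$

It follows that the odds $z/(1-z)$ increase by a factor of at least $1.2$ per iteration, whatever the weights.

**The phase cannot end while $z\le3/K$.** By (C.5) and Lemma 4.1, $j$ has a larger positive violation than every dormant switch predictor. It also has a larger violation than the targets, for which $\tau-1=0.2$. Lemma 2.1 excludes the activation of any of them.

**The phase cannot end while $3/K<z\le1-1/K$.** As long as $z\le1/(2K)$, equation (C.2) gives $|u_{j'}|\le0.3+0.66<1$. Hence $\gamma_{j'}$ remains zero during that time.

Because the odds grow geometrically, at most $12\log K$ iterations have $1/(2K)<z\le1-1/K$. In each of them $|u_{j'}|\le2K$, so (3) multiplies $1+\gamma_{j'}$ by at most $2K$. Throughout these iterations,

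$$\gamma_{j'}\le(2K)^{12\log K}=W/10 .$$

For $3/K<z\le1-1/K$, equation (C.2) now gives

$$u_{j'}\ge(2.9-0.3)/1.1>2 .$$

Every dormant predictor has $\tau\le1.3$. Lemma 2.1 again excludes its activation.

**The end of the phase.** Once $z>1-1/K$, we have $\gamma_{\bar\jmath}\le2S_a/K$. By (D.1), $\gamma_{\bar\jmath}$ cannot increase again during the phase, and $z$ stays above $1-1/K$. The state is now admissible for the next vertex $\xi'$.

The flip has satisfied $a$. Among the other switches, it has changed the status only of those at level $s-1$, whose spare predictors are dormant by (I3). Therefore every unsatisfied switch at $\xi'$ has a dormant spare predictor. The same is true in the initial phase, with $\xi'=0$, so the rest of the argument covers that phase too.

Suppose $\xi'$ is not the final vertex. Let $\tilde\jmath$ be the spare predictor of the next switch in Lemma 4.1, and let $\tilde s$ be its level. By (C.5), $\tilde\jmath$ has strictly the largest positive violation among all dormant predictors, including the targets. By Lemma 2.1, it is the only one that can be activated.

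Consider the iteration that activates it. Then $0<\gamma^+_{\tilde\jmath}\le1$, and two further facts follow from Lemma 2.1.

- Since $\theta_{\tilde\jmath}=0$ at this iteration, (C.2) gives $\tau_{\tilde\jmath'}\le0.3$. Hence $|\tau_{\tilde\jmath'}-1|\ge0.7>\tau_{\tilde\jmath}-1$, and so $\gamma^+_{\tilde\jmath'}=0$.
- All switches below level $\tilde s$ are satisfied. By (6) and (C.5), their spare predictors have $1-\tau>\tau_{\tilde\jmath}-1$. Their next values of $\gamma$ are therefore zero.

These facts establish (I1)–(I3) for the next phase and complete the induction. □

## E Proof of the Lower Bound

*Proof of Theorem 3.2.* We first take $d=1$.

**Conditioning.** Let $v=(v_+,v_-,v')$ be a vector in the main block, split into its $a+$, $a-$ and guard coordinates. Put $q^2=v^\top Qv$. Every square in (7) contributes nonnegatively to $q^2$. The squares of $\theta_{a+}$, the guard squares and the squares $e_a^2$ give, respectively,

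$$\begin{aligned}\|v_+\|&\le K\sqrt{S_k}\,q,\\ \|v'\|&\le\sqrt W\,q+K^{-3}(\|v_+\|+\|v_-\|),\\ \|v_-\|&=O(q+\|v_+\|+\|v'\|).\end{aligned}$$

Since $W\le S_k$, we obtain $\|v\|=O(K\sqrt{S_k}\,q)$. Thus $Q$ is positive definite and $\|Q^{-1}\|=O(K^2S_k)$.

The smallest eigenvalue of the target block is $1/H$, which is smaller than that of $Q$. The full Gram matrix has trace $J$. Consequently,

$$H\le\kappa\le JH,\qquad H=K^{10}W(10^4k^2m)^{k-1}.$$

This proves the stated bounds on $\kappa$.

**Objective values.** The objective $F$ splits over the two blocks. Let $\theta^\circ$ be the main block coefficient vector after loading. At this point $\|u\|^2=O(NK^2)$, so

$$F_{\rm main}(\theta^\circ)=u^\top Q^{-1}u+2\|\theta^\circ\|_1\le K^5S_k=H/K . \tag{E.1}$$

If both target coefficients equal $\vartheta\ge0$, then both of their components of $u$ equal $\bar u=1.2-\vartheta/H$, and

$$F_{\rm target}=2H\bar u^2+4\vartheta=2.8H+2H(\bar u-1)^2 . \tag{E.2}$$

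By symmetry and convexity, the minimum of $F_{\rm target}$ is $2.8H$. Its value at zero is $2.88H$. Hence

$$2.8H\le g^*\le(2.8+1/K)H,$$

and $R\le3H$. Also $g(0)\le H\|u(0)\|^2\le4JHS_k^2$, so $L_0=O(\log\kappa)$.

**Optimal weights.** At least $m^k$ flips are made, and each begins in a different iteration. By Proposition 4.1, both target predictors are dormant at every $t\le m^k$. Any vector supported on the activated set then has

$$F\ge2.88H>1.02\,g^* .$$

**Uniform weights.** After one iteration, $\gamma_{a-}=\theta^\circ_{a-}/J$, and the main block satisfies $\sum_j\gamma_j\le2S_k$. Inserting $\theta^\circ$ in (2) and using (E.1) gives

$$g_{\rm main}(\gamma^{(1)})\le H/K+J\|\theta^\circ\|_1+2S_k\le2H/K .$$

The weights within this block sum to less than one. By (4), $g_{\rm main}$ never increases afterwards.

The two target predictors keep a common value $\bar\gamma$, and $\bar u=1.2/(1+\bar\gamma/H)$. With $w=1/J$, whenever $\bar u\ge1$ the update is

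$$\bar\gamma^++w=(\bar\gamma+w)\bar u,\qquad\text{equivalently}\qquad \bar\gamma^+=0.2H-(H-w)(\bar u-1).$$

Therefore $\bar\gamma$ is nondecreasing and never exceeds $0.2H$. While $\bar u>1.01$, the quantity $\bar\gamma+w$ grows by a factor of at least $1.01$. After $O(\log(JH))=O(\log\kappa)$ iterations we have $1\le\bar u\le1.01$. By (2) and (E.2), at that time

$$F\le2.8002H+2H/K\le1.001\,g^* .$$

**Other group sizes.** Replace each column $z_j$ by $z_j\otimes I_d$, and replace $y$ by $y\otimes(1,0,\dots,0)^\top$. Choose $\lambda$ so that $\alpha_j=1$. The new groups are sphered, and $\kappa$, $g$ and all the $\tau_j$ are unchanged. So are the iterates $\gamma^{(t)}$, and the additional coordinates of a coefficient vector cannot lower $F$.

If centered data are required, embed the sample space isometrically in the orthogonal complement of the constant vector, using one additional observation, and again choose $\lambda$ so that $\alpha_j=1$. This preserves every inner product used above. □
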